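# Rank and continuity of the input weights in deterministic extreme learning machines

Claude

*Autonomous unpublished manuscript*

**Abstract** The modified extreme learning machine (ELM) of Chen, Zhu and Wang makes the hidden layer output matrix nonsingular with input weights of rank one, but these weights jump when the samples move. This paper asks how many continuous cases a selection rule of rank $k$ needs for $n$ distinct samples in $\mathbb R^d$. For rank one the answer is $(d-1)n-O(d^2\log d)$, so lexicographic ordering is asymptotically optimal. Rank two needs only $O(n\sqrt d)$ cases, and every rank $k<d$ needs at least $(n-1)/k$. A continuous rule exists exactly when $k\ge\min\{d,n-1\}$, and one is given explicitly. The results hold for every bounded sigmoidal activation function, and no symmetry of the rule is assumed.

**Keywords** Feedforward neural networks · Extreme learning machine · Continuous selection · Dimension reduction

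## 1 Introduction

A single-hidden layer feedforward neural network (SLFN) with $n$ hidden nodes can fit $n$ distinct samples [1]. The ELM of Huang et al. [2] draws the hidden parameters at random and solves a linear system for the output weights. Wang et al. [3] and Chen, Zhu and Wang [4] replaced the random draw by a construction. They order the samples lexicographically, compute a direction that reproduces this order, and take all input weights parallel to it. Projection to a line is also the first step of the memorizing networks of Vardi et al. [5].

Stability is one of the advantages claimed in [4], in the sense that repeated runs on the same data agree. The weights are nevertheless discontinuous functions of the data. We ask whether a better choice of direction would avoid this, how much branching is unavoidable, and what further directions would gain.

Counting the continuous branches of an algorithm goes back to Smale [6]. The closest earlier results concern rules that ignore the numbering of the samples. Dym et al. [7] showed that point clouds have no continuous canonical order, and they constructed continuous averages of at most $(n-1)d$ orders of $n$ distinct points. Roth [8], building on work of Vassiliev, proved that ordering an unordered $n$-point set requires at least $(d-1)(n-\alpha(n))+1$ open cases, where $\alpha(n)$ is the binary digit sum of $n$. Obstructions to continuity with respect to the target function are studied in [9, 10].

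These results do not answer our question. A training set arrives as a numbered list, so ordering it is trivial. Moreover, in every dimension the space of such lists is covered by $n$ open sets contractible in it [8, Theorem 1.2], so its category cannot account for a factor $d$. Our lower bounds are proved on families of samples with convex parameter sets. They come from the linear relations that a projection has to respect. To our knowledge, neither these bounds nor the drop from rank one to rank two has been obtained before.

The bounds are proved in Sect. 2, and a continuous algorithm is stated in Sect. 3. Examples follow in Sect. 4 and conclusions in Sect. 5.

## 2 Theoretical analysis of selection rules

Let $n,d\ge2$, and let $\mathcal C$ be the space of lists $X=(X_1,\dots,X_n)$ of distinct points of $\mathbb R^d$. Let $\sigma$ be a bounded function with limits $0$ at $-\infty$ and $1$ at $+\infty$. Put

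$$M_\sigma=\max\{1,\sup|\sigma|\},\qquad \delta_\sigma(A)=\sup_{x\ge A}\max\{|1-\sigma(x)|,|\sigma(-x)|\}.$$

A *selection rule* assigns to every $X\in\mathcal C$ input weights $W_1,\dots,W_n\in\mathbb R^d$ and biases $b_1,\dots,b_n$ for which the hidden layer output matrix

$$H=\big(\sigma(W_j\cdot X_i+b_j)\big)_{n\times n}$$

is nonsingular. The rule has *rank $k$* if the $W_j$ always span a space of dimension at most $k$. It has *$L$ cases* if $\mathcal C$ is a union of $L$ subsets such that the restriction of the rule to each is continuous. The subsets are arbitrary. Let $\kappa_k(n,d)$ be the least number of cases of a rule of rank $k$.

A matrix $P$ with $d$ columns *separates* $X$ if $PX_1,\dots,PX_n$ are distinct. We first show that separation is all that matters.

**Lemma 2.1** *Let $Y_1,\dots,Y_n$ be distinct points of a Euclidean space with minimum distance $\Delta$. If $A>0$ and $\delta_\sigma(A)\le1/(4\,n!\,M_\sigma^n)$, then*

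$$\det\Big(\sigma\big(A+4A\Delta^{-2}\,Y_j\cdot(Y_i-Y_j)\big)\Big)_{n\times n}\ge\frac12. \tag{1}$$

*Proof* Write $\delta=\delta_\sigma(A)$. If $i\ne j$ and $|Y_i|\le|Y_j|$, then

$$2Y_j\cdot(Y_i-Y_j)=|Y_i|^2-|Y_j|^2-|Y_i-Y_j|^2\le-\Delta^2,$$

so the $(i,j)$ entry has absolute value at most $\delta$. Every permutation other than the identity uses such an entry: among the indices it moves, take $i$ with $|Y_i|$ least. Hence the determinant is at least $(1-\delta)^n-n!\,\delta M_\sigma^{n-1}\ge3/4-1/4$. □

**Corollary 2.1** *The number $\kappa_k(n,d)$ is the least number of sets covering $\mathcal C$ on each of which a separating matrix of rank at most $k$ can be chosen continuously. In particular, it does not depend on $\sigma$.*

*Proof* A nonsingular $H$ has distinct rows, so the matrix with rows $W_j$ separates $X$. Conversely, given such a cover, make it disjoint and apply Lemma 2.1 to $Y_i=PX_i$. This gives $W_j=4A\Delta^{-2}P^TPX_j$ and $b_j=A-W_j\cdot X_j$. These are continuous on each set, and the $W_j$ lie in the row space of $P$. □

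The following standard argument lets us replace arbitrary cases by open ones.

**Lemma 2.2** *Let $Z$ be a metric space, $S\subset Z$, and $\Omega\subset Z\times\mathbb R^p$ open. If some continuous map $S\to\mathbb R^p$ has its graph in $\Omega$, then so does some continuous map defined on an open set containing $S$.*

*Proof* Call the given map $\theta$. For $s\in S$ choose $\varepsilon_s>0$ with $B(s,\varepsilon_s)\times B(\theta(s),\varepsilon_s)\subset\Omega$. Then choose $0<\rho_s\le\varepsilon_s$ such that $\theta$ maps $S\cap B(s,2\rho_s)$ into $B(\theta(s),\varepsilon_s)$. Take a locally finite partition of unity $(\varphi_s)$ subordinate to the balls $B(s,\rho_s)$ on their union, and put $\tilde\theta=\sum_s\varphi_s\,\theta(s)$.

Given $z$, take $s$ with largest $\rho_s$ among the indices with $\varphi_s(z)>0$. All these indices lie in $B(s,2\rho_s)$. By convexity $\tilde\theta(z)\in B(\theta(s),\varepsilon_s)$, and so $(z,\tilde\theta(z))\in\Omega$. □

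Both lower bounds use the Hartman–Stampacchia form of Brouwer's theorem [11]. If $D\subset\mathbb R^p$ is nonempty, compact and convex, and $\xi:D\to\mathbb R^p$ is continuous, then some $z\in D$ satisfies

$$\langle\xi(z),z'-z\rangle\ge0\qquad\text{for all }z'\in D. \tag{2}$$

For rank one we also need a small set of points whose order almost determines the direction of projection.

**Lemma 2.3** *Let $r\ge1$ and $\eta=1/(8r)$. There are points $g_1,\dots,g_K\in\mathbb R^r$, with $4r+2\le K=O(r\log 2r)$, having the following properties.*

*(a) For every $y\ne0$, at most $2r$ indices $i$ satisfy $y\cdot g_i=y\cdot g_j$ for some $j\ne i$.*

*(b) If unit vectors $y,y'$ induce the same strict order on some $K-4r$ of the points, then $|y-y'|\le\eta$.*

*Proof* Take $K=\lceil C_0r\ln 2r\rceil$ independent standard Gaussian points, where $C_0$ is a large absolute constant. Almost surely, any $r$ differences $g_i-g_j$ whose index pairs form a forest are linearly independent. A failure of (a) would give $r$ such differences orthogonal to $y$. Thus (a) holds almost surely.

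Property (b) is immediate for $r=1$, so let $r\ge2$ and $B=16r$. For orthonormal vectors $p,q$ consider the strips

$$b/B\le p\cdot x<(b+1)/B,\qquad b=0,\dots,B-1.$$

Each strip has an upper part, where $q\cdot x\ge1/2$, and a lower part, where $q\cdot x<-1/2$. Let $\mathcal R$ consist of all unions of one part from each strip, for all $p,q$. For a standard normal variable $\zeta$, every member of $\mathcal R$ has Gaussian measure

$$\Pr(0\le\zeta<1)\,\Pr(\zeta\ge1/2)>1/10.$$

A system of $N$ affine inequalities in $r$ unknowns has at most $(N+1)^r$ truth patterns. Therefore $\mathcal R$ cuts out at most

$$s=2^B\big((B+1)K+1\big)^r(2K+1)^r$$

subsets of any $K$ points. By the Vapnik–Chervonenkis inequality [12, Theorem 12.5], the probability that the empirical frequency of some member differs from its measure by more than $\varepsilon$ is at most $8s\,e^{-K\varepsilon^2/32}$. Since $\ln s=O(r\ln 2r+r\ln C_0)$, this is less than $1$ for $\varepsilon=1/20$ and large $C_0$. We may thus fix points satisfying (a) such that every member of $\mathcal R$ contains more than $K/20>4r$ of them.

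Suppose that $y,y'$ induce the same strict order on a set $I$ of $K-4r$ points, and that $|y-y'|>\eta$. Then $y'\ne-y$, so we can write $y,y'=p\cos\theta\pm q\sin\theta$ with $p,q$ orthonormal and $\tan\theta>\eta/2=1/B$. Every difference $v$ of two points of $I$ satisfies $(y\cdot v)(y'\cdot v)>0$, whence $|p\cdot v|>|q\cdot v|/B$. So no strip contains points of $I$ in both parts. Some member of $\mathcal R$ then misses $I$ and contains at most $4r$ points, a contradiction. □

**Theorem 2.1** *There is an absolute constant $C$ such that*

$$(d-1)(n-Cd\log d)\le\kappa_1(n,d)\le(d-1)(n-1)+1. \tag{3}$$

*Proof of the upper bound* For $1\le t\le d-1$, let $\nu_t(X)$ be the number of distinct vectors formed by the last $t$ coordinates of the samples. The sum $\nu=\sum_t\nu_t$ takes at most $(d-1)(n-1)+1$ values. A small perturbation creates no new coincidence among these vectors, so a small perturbation that preserves $\nu$ destroys none either.

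Hence, on a level set of $\nu$, the last coordinate at which two given samples differ is locally constant. Let $\gamma$ be the minimum, over all pairs, of the absolute difference in that coordinate. Let $R$ be the largest absolute difference between two samples in any coordinate. Then $q=1+2R/\gamma$ and $W=(1,q,\dots,q^{d-1})$ are continuous on the level set. If $X_i$ and $X_j$ last differ at coordinate $t$, then

$$|W\cdot(X_i-X_j)|\ge\gamma q^{t-1}-R\,\frac{q^{t-1}-1}{q-1}>0.$$

Corollary 2.1 gives the bound.

*Proof of the lower bound* Put $r=d-1$ and take the points of Lemma 2.3. We show that a rule of rank one with $L$ cases has $L\ge r(n-K)$. We may assume that $m=n-K-1\ge0$.

*Step 1: a family of samples.* Let $\mathcal Q$ be the set of positive semidefinite symmetric $r\times r$ matrices of trace one, and put

$$\gamma_i(Q)=\min_{j\ne i}|Q(g_i-g_j)|.$$

Applying (a) to a nonzero row of $Q$ shows that at most $2r$ of the $\gamma_i(Q)$ vanish. By compactness there is $\varepsilon\in(0,1]$ such that, for every $Q\in\mathcal Q$, at most $2r$ of them are less than $\varepsilon$. Set $h_i(Q)=i\max\{0,\varepsilon-\gamma_i(Q)\}$.

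Let $\mathbb B$ be the closed unit ball of $\mathbb R^r$ and $D=\mathcal Q\times\mathbb B^m$. For $z=(Q,u_1,\dots,u_m)\in D$ define points of $\mathbb R^r\times\mathbb R$ by

$$\begin{aligned}
X_i&=(Qg_i,\ h_i(Q)), &&1\le i\le K,\\
X_{K+1}&=(0,\ K+1),\\
X_{K+1+j}&=X_{K+1}+j\Big(u_j,\ \sqrt{1-|u_j|^2}\Big), &&1\le j\le m.
\end{aligned} \tag{4}$$

If $Qg_i=Qg_j$ with $i\ne j$, then $h_i=i\varepsilon\ne j\varepsilon=h_j$. The last $m+1$ points have last coordinate greater than $K$ and distinct distances from $X_{K+1}$. So (4) is a continuous map $D\to\mathcal C$.

*Step 2: a map with image of dimension less than $L$.* If $P$ has rank one and separates $X$, then the single vector $P^TP(X_2-X_1)$ also separates $X$. By Lemma 2.2, $D$ is therefore covered by open sets $U_1,\dots,U_L$ carrying continuous separating vectors. Let $w_l(z)$ consist of the first $r$ coordinates of the $l$th vector. Let $\pi_l(z)$ be the order that the $l$th vector induces on the $n$ indices. This order is locally constant on $U_l$.

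For each order $\pi$, fix a unit vector $y_\pi$ that orders some $K-2r$ of the $g_i$ strictly and in agreement with $\pi$, if such a vector exists. For $z\in U_l$, the projection of $X_i$ equals $Qw_l\cdot g_i$ for the at least $K-2r$ indices with $h_i=0$. Hence $Qw_l\ne0$, the vector $y_{\pi_l}$ exists, and (b) gives

$$|\hat y_l-y_{\pi_l}|\le\eta,\qquad\text{where }\hat y_l=Qw_l/|Qw_l|. \tag{5}$$

Put $s_j(\pi)=1$ if $K+1+j$ comes after $K+1$ in $\pi$, and $s_j(\pi)=-1$ otherwise. With a partition of unity $(\lambda_l)$ subordinate to $(U_l)$, define

$$M=\sum_l\lambda_l\,y_{\pi_l}y_{\pi_l}^T,\qquad \Psi_j=\sum_l\lambda_l\,s_j(\pi_l)\,y_{\pi_l}.$$

The map $F=(M,\Psi_1,\dots,\Psi_m):D\to D$ is continuous. There are finitely many orders, so its image lies in finitely many affine subspaces of dimension at most $L-1$.

*Step 3: the image has interior.* Fix $M_0\in\mathcal Q$ with all eigenvalues at least $1/(2r)$, and fix vectors $\psi_j$ with $|\psi_j|<1/(4r)$. We claim that $F$ takes the value $(M_0,\psi_1,\dots,\psi_m)$. Let $z$ satisfy (2) for

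$$\xi=\big(M-M_0,\ \operatorname{adj}(Q)(\Psi_1-\psi_1),\ \dots,\ \operatorname{adj}(Q)(\Psi_m-\psi_m)\big),$$

where adj denotes the adjugate.

If $e$ is a unit vector with $Qe=0$, then $\hat y_l\cdot e=0$ whenever $\lambda_l>0$. By (5),

$$e^TMe\le\eta^2<e^TM_0e. \tag{6}$$

By (2), $Q$ minimizes $\operatorname{tr}((M-M_0)Q')$ over $Q'\in\mathcal Q$. Its range therefore lies in the eigenspace of the least eigenvalue of $M-M_0$. If $M\ne M_0$, this traceless matrix has both a negative and a positive eigenvalue. An eigenvector for the positive one lies in $\ker Q$, contrary to (6). Hence $M=M_0$, and (6) now shows that $Q$ is invertible.

Suppose that $|u_j|=1$, and put $e=Q^{-1}u_j/|Q^{-1}u_j|$. Replacing $u_j$ by $0$ in (2) gives $(\Psi_j-\psi_j)\cdot e\le0$. On the other hand, $X_{K+1+j}-X_{K+1}=j(u_j,0)$. So $s_j(\pi_l)$ is the sign of $w_l\cdot u_j$, which is the sign of $\hat y_l\cdot e$. Using (5) twice,

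$$s_j(\pi_l)\,y_{\pi_l}\cdot e\ \ge\ |\hat y_l\cdot e|-\eta\ \ge\ (y_{\pi_l}\cdot e)^2-2\eta.$$

Averaging with the weights $\lambda_l$ yields

$$\Psi_j\cdot e\ge e^TM_0e-2\eta\ge\frac1{4r}>\psi_j\cdot e,$$

a contradiction. Thus each $u_j$ is interior to $\mathbb B$. By (2) the corresponding component of $\xi$ vanishes, so $\Psi_j=\psi_j$. This proves the claim.

The image of $F$ therefore contains a relatively open subset of $D$, and

$$L-1\ge\dim D=\frac{r(r+1)}2-1+r(n-K-1).$$

This implies $L\ge r(n-K)$. □

**Remark 1** The level sets of $\nu$ are unions of Fox–Neuwirth cells, which are used in the same way in [8]. The vector $W$ is a variant of the one in [4, Lemma 2.1]. In the lower bound, the first $K$ samples force the active directions close to the isotropic position familiar from Forster's theorem [13]. Each further sample then contributes $d-1$ independent parameters.

**Theorem 2.2** *If $1\le k<d$, then $\kappa_k(n,d)\ge(n-1)/k$.*

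*Proof* Suppose that $L$ cases suffice and $Lk+1\le n-1$. Let $\mathcal E$ be the compact convex set of positive semidefinite symmetric $(k+1)\times(k+1)$ matrices with unit diagonal. For $G\in\mathcal E$ write

$$G=\begin{pmatrix}1&a^T\\a&G'\end{pmatrix},\qquad V(G)=\begin{pmatrix}1&a^T\\0&(G'-aa^T)^{1/2}\end{pmatrix},$$

and append zero rows to $V(G)$ until it has $d$ rows. Then $V$ is continuous, $V(G)^TV(G)=G$, and the first column of $V(G)$ is the coordinate vector $e_1$.

For $z=(G_1,\dots,G_L)\in D=\mathcal E^L$, form a list $v_1,\dots,v_{n-1}$ of unit vectors. It consists of the last $k$ columns of each $V(G_l)$, followed by at least one copy of $e_1$. Define a continuous map $D\to\mathcal C$ by

$$X_i=i\,v_i\quad(i<n),\qquad X_n=0. \tag{7}$$

Let $P_l$ be the separating matrix of the $l$th case, and put

$$S_l=V(G_l)^TP_l^TP_lV(G_l).$$

The diagonal of $S_l$ is positive because $P_lX_i\ne P_lX_n$ for $i<n$. Since $S_l$ has rank at most $k$, it is not a diagonal matrix. Having positive diagonal and not being diagonal are open conditions. By Lemma 2.2 we may assume that they hold for continuous $P_l$ on open sets $U_l$ covering $D$. The rank of $P_l$ will not be used again.

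Take a subordinate partition of unity $(\lambda_l)$, and let $z$ satisfy (2) for the field with components

$$\xi_l=\lambda_l\,(S_l-\operatorname{diag}S_l).$$

Choose $l$ with $\lambda_l(z)>0$, so that $\xi_l\ne0$. If $G_lx=0$, then $V(G_l)x=0$, and hence $S_lx=0$. Thus $-\xi_l$ is positive definite on $\ker G_l$, and $G_l-\tau\xi_l$ is positive definite for small $\tau>0$. This matrix has unit diagonal, so it belongs to $\mathcal E$. Substituting it for $G_l$ in (2) gives $-\tau\|\xi_l\|^2\ge0$, a contradiction. □

**Corollary 2.2** *A continuous selection rule of rank $k$ exists if and only if $k\ge\min\{d,n-1\}$. Moreover, $\kappa_1(n,2)=n-1$.*

*Proof* Both lower bounds follow from Theorem 2.2. The matrix with rows $X_i-X_n$, $i<n$, is continuous, separates $X$, and has rank at most $\min\{d,n-1\}$.

For $d=2$, rotate the coordinates, continuously in $X$, so that $X_2-X_1$ points along the second axis. The function $\nu$ in the proof of Theorem 2.1 then takes only the values $2,\dots,n$. □

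We turn to rank two. Given an order $\pi$ of the indices, call $X_j-X_i$ a *forward difference* if $i$ precedes $j$. Call $\pi$ *$c$-admissible* for $X$ if no collection of at most $c$ forward differences has $0$ in its convex hull. For fixed $\pi$ this is an open condition on $X$. An order induced by a separating direction is $c$-admissible for every $c$. The next lemma shows that the cost of finding a $c$-admissible order is bounded independently of $d$.

**Lemma 2.4** *For every integer $c\ge1$ there are open sets $O_\tau\subset\mathcal C$, $0<\tau<1$, each carrying a locally constant choice of a $c$-admissible order, such that every $X$ lies in all but at most $cn$ of them.*

*Proof* For a set $J$ of at most $c$ index pairs, let $Z_J\subset(\mathbb C^c)^n$ be the algebraic set of lists whose differences indexed by $J$ are linearly dependent. Start with $(\mathbb C^c)^n$ and the irreducible components of all the $Z_J$, and repeatedly add the irreducible components of pairwise intersections. Each new member has smaller dimension than the two that produced it, so the resulting family $\mathcal V$ is finite.

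For $X\in\mathcal C$, the set

$$\mathcal L(X)=\{(\Pi X_1,\dots,\Pi X_n):\Pi\in\mathbb C^{c\times d}\}$$

is a linear space and hence irreducible. If two members of $\mathcal V$ contain it, so does a component of their intersection. There is therefore a smallest member $\mathcal V(X)$ containing it.

For a fixed member, containing $\mathcal L(X)$ is a closed condition on $X$. Hence $\mathcal V(X)\subset\mathcal V(X')$ for all $X'$ near $X$. By irreducibility, $\mathcal V(X)$ is locally constant on each of the at most $cn+1$ level sets of $\dim\mathcal V(X)$.

The differences of $X$ indexed by $J$ are dependent exactly when $\mathcal L(X)\subset Z_J$, that is, when $\mathcal V(X)\subset Z_J$. So the minimal dependent sets of size at most $c$ are locally constant on each level set. Such a set has a unique relation up to scale. Its coefficients are nonzero and vary continuously, so their signs are locally constant up to a common sign.

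An order fails to be $c$-admissible exactly when one of these relations, written in forward differences, has coefficients of one sign. Thus the nonempty set of $c$-admissible orders is locally constant on each level set. Choose its first element in a fixed enumeration of all orders.

Encode orders by vectors of $\mathbb R^n$ with distinct coordinates and apply Lemma 2.2. This gives an open cover $U_1,\dots,U_{cn+1}$ with a locally constant $c$-admissible order on each set. Take a subordinate partition of unity $(\lambda_t)$, and put $\Lambda_0=0$, $\Lambda_t=\lambda_1+\dots+\lambda_t$ and

$$O_\tau=\{X:\ \tau\ne\Lambda_t(X)\text{ for }t=1,\dots,cn\}.$$

On $O_\tau$ the index $t$ with $\Lambda_{t-1}<\tau<\Lambda_t$ is locally constant, and $X\in U_t$. Use the order of $U_t$. Each $X$ excludes at most $cn$ values of $\tau$. □

**Theorem 2.3** *We have $\kappa_2(n,d)\le(2\sqrt d+1)n+1$. More generally, for $k\ge2$,*

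$$\kappa_k(n,d)\le\left\lceil\frac{(2\sqrt d+1)n+1}{\lfloor k/2\rfloor}\right\rceil. \tag{8}$$

*Proof* Put $c=\lceil\sqrt d\,\rceil$ and

$$L=cn+\lfloor dn/c\rfloor+1\le(2\sqrt d+1)n+1.$$

Fix distinct $\tau_1,\dots,\tau_L\in(0,1)$, and vectors $w_1,\dots,w_L\in\mathbb R^d$ whose $Ld$ coordinates are algebraically independent over $\mathbb Q$.

Let $\rho_l(X)$ be the dimension of the span of those differences $X_j-X_i$ that are orthogonal to $w_l$. Then $w_l$ satisfies $\rho_l$ independent linear equations over the field $\mathbb Q(X)$. Comparing transcendence degrees gives

$$Ld\le dn+\sum_l(d-\rho_l),$$

so $\sum_l\rho_l\le dn$. At most $\lfloor dn/c\rfloor$ indices therefore have $\rho_l\ge c$. By Lemma 2.4, the sets

$$T_l=\{X\in O_{\tau_l}:\ \rho_l(X)\le c-1\},\qquad l=1,\dots,L,$$

cover $\mathcal C$.

Let $X\in T_l$, with the order chosen on $O_{\tau_l}$. Its forward differences orthogonal to $w_l$ lie in a space of dimension at most $c-1$. By Carathéodory's theorem and admissibility, their convex hull does not contain $0$. So some vector $w'$ has positive inner product with all of them.

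The same $w'$ works at all nearby points of $T_l$, because the order is unchanged there and no new difference becomes orthogonal to $w_l$. The requirement on $w'$ is convex, so a partition of unity on $T_l$ gives a continuous choice $w'(X)$. The matrix with rows $w_l$ and $w'(X)$ separates $X$. This proves the bound for $k=2$.

For general $k$, use Lemma 2.2 to obtain separating two-row matrices $P_l$ on an open cover, and take a subordinate partition of unity $(\lambda_l)$. Divide the indices into groups of size at most $\lfloor k/2\rfloor$, and stack the matrices $\lambda_lP_l$ of each group. The stacked matrix is continuous, has at most $k$ rows, and separates $X$ wherever some $\lambda_l$ of the group is positive. This gives (8). □

**Remark 2** Many sets of which each point misses only a few are a device of Ostrand [14]. Algebraically independent directions were used for a reconstruction problem in [15]. In the proof above, the first direction leaves ties of rank less than $\sqrt d$, and the second direction has only these ties to resolve.

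## 3 A continuous ELM with sigmoidal activation function

Lemma 2.1 leads to a learning algorithm that neither draws random numbers nor sorts.

**Algorithm of continuous ELM:** The input consists of samples $(X_i,t_i)$, $i=1,\dots,n$, with distinct $X_i\in\mathbb R^d$, a bounded sigmoidal function $\sigma$, and a number $N$ of hidden nodes with $2\le N\le n$.

**Step 1:** Let $\bar X$ be the mean of $X_1,\dots,X_N$ and $\Delta$ their minimum distance. Fix $A>0$ with $\delta_\sigma(A)\le1/(4\,N!\,M_\sigma^N)$. For the logistic function, $A=\ln(4\,N!)$ suffices. Set

$$W_j=\frac{4A}{\Delta^2}(X_j-\bar X),\qquad b_j=A-W_j\cdot X_j,\qquad j=1,\dots,N.$$

**Step 2:** Form $H=(\sigma(W_j\cdot X_i+b_j))_{n\times N}$ and $T=(t_1,\dots,t_n)^T$, and compute

$$\beta=(H^TH)^{-1}H^TT.$$

By Lemma 2.1 with $Y_i=X_i-\bar X$, the first $N$ rows of $H$ have determinant at least $1/2$. Thus $H$ has full column rank, as in [4]. The input weights and biases are continuous in the data, and so is $\beta$ when $\sigma$ is continuous. For $N=n$ the network interpolates the data. Its input weights have rank at most $\min\{d,n-1\}$, which is optimal by Corollary 2.2.

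## 4 Examples

The results are worst-case statements, so we illustrate them by examples and report no simulations.

### 4.1 Three samples

Let $X_1=(0,0)$, $X_2=(1,\tau)$ and $X_3=(2,0)$. The lexicographic order of [4] is $2,1,3$ for $\tau<0$, then $1,2,3$ for $\tau=0$, and $1,3,2$ for $\tau>0$. A continuous separating direction cannot change the order, so the modified ELM jumps at $\tau=0$.

By Theorem 2.2, every other rule of rank one also jumps somewhere. Two cases suffice in any dimension. For collinear samples take $W=X_2-X_1$. Otherwise take the least-norm solution of $W\cdot(X_2-X_1)=1$ and $W\cdot(X_3-X_1)=2$.

### 4.2 Narrow first layers

The proof of Theorem 2.2 uses only that $X_n$ is separated from the other samples. The samples (7) are at distance at least $1$ from each other and lie in a ball of radius $n-1$.

Consider a network of any depth that sees its input through a first layer with fewer than $\min\{d,n-1\}$ nodes. If its weights depend continuously on the data, then it fails to fit the labels $(0,\dots,0,1)$ on one of these lists. This applies, for example, to a fixed number of gradient steps on a continuously differentiable loss from a fixed starting point. Without continuity, one first-layer node suffices [5].

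In the same way, the Johnson–Lindenstrauss lemma [16] provides a linear map of small distortion into $O(\log n)$ dimensions. By Corollary 2.2, a linear map into fewer than $\min\{d,n-1\}$ dimensions that is chosen continuously from the points cannot always be injective on them.

## 5 Conclusions

The discontinuity of the modified ELM is forced by its parallel input weights. Every rule of rank one needs $(1-o(1))(d-1)n$ cases when $d\log d=o(n)$, and lexicographic ordering attains this number. A second direction lowers the count to $O(n\sqrt d)$. Branching disappears exactly at rank $\min\{d,n-1\}$, where the algorithm of Sect. 3 applies.

Two gaps remain. The lower bound in (3) is informative only for $d$ up to order $n/\log n$. For larger $d$, restriction to a subspace gives a lower bound of order $n^2/\log n$. For $2\le k<\min\{d,n-1\}$, Theorems 2.2 and 2.3 determine $\kappa_k(n,d)$ only within a factor $O(\sqrt d)$.
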